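\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\title{An Analysis of Deep Cutoffs in Random Min-max Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study game trees of degree $d$ whose leaves are independent and have a common
continuous distribution. We find the exact branching factor of alpha-beta search
without deep cutoffs, for which Knuth and Moore gave bounds in 1975. It is the
reciprocal of the first zero of an explicit entire function. We also prove that a
search which keeps each bound for only $m$ levels ($m$ odd) exceeds the optimal
branching factor by a fraction of order $1/(m\ln d)$. As $d\to\infty$, this fraction
is asymptotic to $2/((m+1)\ln d)$, uniformly in $m$.
\end{abstract}

\section{The Search Algorithm}

This paper measures the work that alpha-beta pruning saves by its deep cutoffs.
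A small game shows what such a cutoff is. Two players make four binary moves in
turn, and the first player maximizes. The first two moves select a row, and the
last two a column, of the matrix
$$
\begin{matrix}
8 & 12 & 3 & \underline{15}\\
10 & 13 & \underline{1} & \underline{9}\\
5 & \mathbf{14} & 2 & \underline{11}\\
\underline{16} & \underline{4} & \underline{7} & \underline{6}
\end{matrix}
$$
The underlined elements can be skipped by comparing each position with its parent.
The bold element is irrelevant too, because the first player is already sure of $8$
when $5$ is read. That information, however, comes from the root, three levels
higher. This is a deep cutoff.

We use a search function in which the depth of a cutoff is limited by an odd number
$m$. The ages $i$ and $k$ tell how many levels higher the bounds alpha and beta were
set, and a bound that is too old is discarded.

\begin{verbatim}
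SEARCH(n, alpha, i, beta, k)
    IF n = 0 THEN RETURN evaluation
    IF i > m THEN alpha = -infinity
    FOR j=1 TO d
        MOVE(j)
        t = - SEARCH(n-1, -beta, k+1, -alpha, i+1)
        UNDO MOVE
        IF t > alpha THEN (alpha = t, i = 0)
        IF alpha >= beta THEN BREAK
    RETURN alpha
\end{verbatim}

A tree of depth $h$ is evaluated by SEARCH$(h,-\infty,0,+\infty,1)$. For $m=\infty$
this is the full alpha-beta algorithm. For $m=1$ the inherited alpha is always
discarded, so that in effect one bound is passed down. This is the procedure F1 of
Knuth and Moore [2], or alpha-beta without deep cutoffs. The search function in the
paper of Cis{\l}o [1] also passes down one bound, and that paper calculates the mean
cost for two levels.

Let $x$ be the true value of a position for the player to move. A call with
$\alpha<\beta$ returns at most $\alpha$ if $x\le\alpha$, exactly $x$ if
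$\alpha<x<\beta$, and at least $\beta$ if $x\ge\beta$. The usual induction on $n$ [2]
proves this for every $m$, because the property for the window $(-\infty,\beta)$
implies it for $(\alpha,\beta)$. Hence the search is correct, and the loop makes the
same calls as it would if $t$ were always the true value of the move.

\section{Two models}

In both of our models every inner position has $d\ge2$ moves, and the $d^h$ leaves
are independent and identically distributed. We write $M_m(h)$ for the mean number of
leaves read. The branching factor is $\lim_h M_m(h)^{1/h}$.

In the main model the distribution is continuous, and we denote the branching factor
by $r_m$. Let $\xi\in(0,1)$ be the root of $\xi^d+\xi=1$, and put
$$
R=\frac{\xi}{1-\xi},\qquad \lambda=\frac dR .
$$
This model goes back to [2,3]. Knuth and Moore [2] placed $r_1$ between two constant
multiples of $d/\ln d$, and claimed that deep cutoffs have only a second order
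effect. Baudet [4] showed that $r_\infty$ has the same order of magnitude. Pearl [6]
proved that $r_\infty=R$, and by Tarsi's theorem [7] no algorithm that always finds
the value has a smaller branching factor. Later work treats the variance [8] and
dependent leaves [9]. As far as we know, $r_1$ has not been determined. Our purpose is
to determine it, and to find the size of $r_m-R$ for every odd $m$.

In the second model, which is mentioned in [1], the leaves come from a finite set.
Apart from exceptional distributions, full alpha-beta then has branching factor
$\sqrt d$ [5]. We treat finite $m$ for this model in Section 4.4. Until then the
leaves are continuous.

\section{Recursion}

Put
$$
\rho(u)=1+u+\dots+u^{d-1},\qquad \psi(u)=(1-u)^{1/d}\qquad(0\le u\le1).
$$
Powers of $\psi$ denote iterates. The map $\psi$ is a decreasing bijection of
$[0,1]$, and $\psi(\xi)=\xi$, $\rho(\xi)=R<d$, $\psi'(\xi)=-1/\lambda$.

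We need two elementary facts. The function $\psi^{-2}(u)=1-(1-u^d)^d$ has derivative
$d^2(u-u^{d+1})^{d-1}$, which rises from $0$ and then falls to $0$. By Rolle's theorem
its only fixed points are $0,\xi,1$, and it moves all other points away from $\xi$.
Since also $\lambda>1$, we get the first fact (compare [5]):
\begin{equation}\label{attract}
\begin{gathered}
\psi^2(u)\text{ lies between $u$ and $\xi$, and }\psi^k\to\xi\\
\text{geometrically fast, uniformly on compact subsets of }(0,1).
\end{gathered}
\end{equation}
The second fact is the inequality between the arithmetic and geometric means, in the form
\begin{equation}\label{amgm}
d\,u^{d-1}\le \rho(u)^2/d .
\end{equation}
As $\xi^{d-1}=1/R$, it gives $R\ge d^{2/3}$. Moreover
$\ln R=(d-1)\ln(1+1/R)\sim\lambda$ as $d\to\infty$. Since $\ln R=\ln d-\ln\lambda$,
it follows that $\lambda\sim\ln d$.

Only the order of the leaves matters, so we may take them to be standard normal.
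Let $F_l$ be the distribution function of the value of a move made at level $l$, for
the player who makes it; the root has level $0$. Then $F_l(x)=1-F_{l+1}(-x)^d$, that is
\begin{equation}\label{scale}
F_{l+1}(-x)=\psi(F_l(x)).
\end{equation}
At level $l$ we replace every value $x$ by $F_l(x)$. The values of moves become
uniform on $[0,1]$. The bounds at the start of the loop become a \emph{window}
$(a,b)$ with $0\le a<b\le1$. A \emph{state} is a window together with the two ages.

Fix the leaf reached by the moves $j_0,\dots,j_{h-1}$. Let $u_l$ be the largest value
of the $j_l-1$ moves that precede $j_l$, with $u_l=0$ if $j_l=1$. By Section 1 and
(\ref{scale}), the leaf is read exactly when the following process, started from
$(0,1)$, survives the steps $l=0,\dots,h-1$:
\begin{equation}\label{step}
\text{require } u_l<b,\qquad (a,b)\longmapsto\bigl(\psi(b),\ \psi(\max(a,u_l))\bigr).
\end{equation}
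Here $\psi(b)$ is replaced by $0$ if that bound has become too old. We call a
surviving sequence \emph{admissible}.

Step $l$ is a \emph{record} if $u_l>a$, and is \emph{quiet} otherwise. A record at
step $l$ supplies the upper end of the window at steps $l+1,l+3,\dots$ and the lower
end at steps $l+2,l+4,\dots$. Unless a later record of the same parity replaces it,
it \emph{expires} just before step $l+m+1$. Two expiries of the same parity are at
least $m+1$ steps apart, so the first $h$ steps produce at most $2h/(m+1)$ expiries.

The variables $u_l$ depend on disjoint sets of leaves, and
$\Pr(u_l\le u)=u^{j_l-1}$. Summing over $j_l$ gives the measure $\dd\rho$, which has a
unit atom at $0$ and density $\rho'$ on $(0,1]$. Therefore
\begin{equation}\label{mean}
M_m(h)=\int_{\text{admissible}}\dd\rho(u_0)\cdots\dd\rho(u_{h-1}).
\end{equation}
For $m=1$ and $m=\infty$ this summation over leaves is the method of [2,3,4].
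We call the product measure in (\ref{mean}) the \emph{weight}. The \emph{relative
weight} is the weight divided by $R$ for each step.

The step $u_l=0$ is always admissible, and $m$ such steps restore the window $(0,1)$.
Hence $M_m(h+m+h')\ge M_m(h)M_m(h')$. By Fekete's lemma the limit $r_m$ exists for
every finite $m$.

\section{Calculations}

\subsection{No deep cutoffs}

For $m=1$ the lower end of the window is always $0$, and (\ref{step}) reduces to
$u_{l+1}<\psi(u_l)$. Thus
\begin{equation}\label{op}
M_1(h)=(T^h1)(0),\qquad (Tf)(u)=\int_{[0,\psi(u)]}f\,\dd\rho .
\end{equation}
Similar operators are used to count permutations with restricted consecutive
patterns [10]. We solve this one by splitting the integral at $\xi$:
$$
Tf=\Lambda(f)+Vf,\qquad \Lambda(f)=\int_{[0,\xi]}f\,\dd\rho,\qquad
(Vf)(u)=\int_\xi^{\psi(u)}f(t)\rho'(t)\,\dd t .
$$
The last integral is oriented. All operators act on $C[0,1]$.

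In the $n$-fold integral for $V^nf$, the variable $t_{k+1}$ lies between $\xi$ and
$\psi(t_k)$. By (\ref{attract}), $t_{k+2}$ then lies between $\xi$ and $t_k$. So the
variables with odd indices are ordered, and so are those with even indices. Since
$\rho'\le d^2$,
$$
\|V^n\|\le\frac{d^{2n}}{\lfloor n/2\rfloor!\,\lceil n/2\rceil!}.
$$
It follows that $I-zV$ is invertible for every complex $z$. With $P_n=V^n1$, the function
$$
P(z,\cdot)=(I-zV)^{-1}1=\sum_{n\ge0}z^nP_n
$$
is entire in $z$, and $P(z,\xi)=1$. Put $c_n=\Lambda(P_n)=P_n(0)-P_{n+1}(1)$ and
\begin{equation}\label{den}
D(z)=1-z\Lambda(P(z,\cdot))=1-\sum_{n\ge0}c_nz^{n+1}=P(z,1)-zP(z,0).
\end{equation}
For $|z|<1/d$, the series $\Phi=\sum_h z^hT^h1$ satisfies
$(I-zV)\Phi=1+z\Lambda(\Phi)$. Hence $\Phi=\gamma P(z,\cdot)$, where
$\gamma=1+\gamma z\Lambda(P(z,\cdot))$, that is $\gamma=1/D(z)$. At $u=0$ we obtain
\begin{equation}\label{gf}
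\sum_{h\ge0}M_1(h)z^h=\frac{P(z,0)}{D(z)}.
\end{equation}

To locate the first pole we use the Krein--Rutman theorem [11, Theorem 19.3].
Suppose that a compact operator on $C[0,1]$ maps every nonzero nonnegative function
to a strictly positive one. Then its spectral radius is a positive, algebraically
simple eigenvalue with a strictly positive eigenfunction, and all other eigenvalues
have smaller modulus.

The operator $T$ is compact, because
$|Tf(u)-Tf(v)|\le\|f\|\,|\rho(\psi(u))-\rho(\psi(v))|$. For nonzero $f\ge0$ the atom
at $0$ gives $T^2f\ge (Tf)(0)=\int f\,\dd\rho>0$. So the theorem applies to $T^2$.
Call its leading eigenvalue $r^2$, with $r>0$, and its positive eigenfunction $f$.
The function $Tf$ is another such eigenfunction, so $Tf=rf$. On the complementary
invariant subspace $T$ has spectral radius less than $r$. The constant function $1$
dominates a positive multiple of $f$, and therefore
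\begin{equation}\label{asym}
M_1(h)=C\,r^h\bigl(1+O(\theta^h)\bigr)\qquad\text{with } C>0,\ 0<\theta<1 .
\end{equation}
In particular $r=r_1$.

If $D(z)=0$, then $zTP(z,\cdot)=P(z,\cdot)$, so $1/z$ is an eigenvalue of $T$.
Conversely, $Tf=rf$ gives $f=r^{-1}\Lambda(f)P(1/r,\cdot)$. This shows that
$P(1/r,0)>0$ and, on applying $\Lambda$, that $D(1/r)=0$. Thus $1/r_1$ is the only
zero of $D$ of least modulus. Comparing (\ref{gf}) with (\ref{asym}), we see that
this zero is simple and that
\begin{equation}\label{const}
C=-\,r_1P(1/r_1,0)/D'(1/r_1).
\end{equation}

\subsection{Fixed degree}

Here $m$ is any odd number. Constants may depend on $d$, but not on $m$.

\medskip\noindent\emph{Upper bound.}
We first show that, from any window, the admissible sequences of $n\ge1$ steps
without expiry have weight at most $GR^n$, for some constant $G\ge1$. We use the
products that appear in [4,6]. Every such sequence satisfies
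$$
\alpha:=\max_{l\text{ even}}\psi^{-l}(u_l)\ \le\ \beta:=\min_{l\text{ odd}}\psi^{-l}(u_l),
$$
where $0\le l<n$ and an empty minimum is $1$. The conditions $\alpha\le t$ and
$\beta\ge t$ concern disjoint coordinates, and have weights
$$
A(t)=\prod_{l\text{ even}}\rho(\psi^l(t)),\qquad B(t)=\prod_{l\text{ odd}}\rho(\psi^l(t)).
$$
So the sequences with $\alpha$ in a given interval have weight at most
$\sup A\cdot\sup B$, the suprema being taken over that interval.

Since $R^2>d$, we can choose $t_0\in(0,\xi)$ with $\mu:=\sqrt{d\rho(t_0)}<R$. Let
$J=[t_0,\psi(t_0)]$ and $J_j=\psi^{-j}(J)$. These intervals increase with $j$, by
(\ref{attract}). Divide $[0,1]$ into $J_0$, the sets $J_j\setminus J_{j-1}$ for
$1\le j<n$, and the complement of $J_{n-1}$, to which we give the index $j=n$. For
$j\ge1$ the set with index $j$ consists of at most two intervals, one on each side
of $\xi$.

Consider an interval with index $j$. For $l<j$ its images under $\psi^l$ lie
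alternately below and above $J$. So the corresponding factors are at most
$\rho(t_0)$ and $d$ in turn, and together contribute at most $d\mu^j$. For $l\ge j$
the image lies in $\psi^{l-j}(J)$. By (\ref{attract}) these factors contribute
$O(R^{n-j})$. Summing over $j$ gives the bound $GR^n$.

Now take $m+1$ consecutive steps from any state. Only the two bounds present at the
start can expire between these steps, and the state fixes the two possible times.
Cutting at those times leaves at most three stretches without expiry. The total
weight is therefore at most $G^3R^{m+1}$, and
\begin{equation}\label{upfix}
r_m\le R\,G^{3/(m+1)}.
\end{equation}

\medskip\noindent\emph{Lower bound.}
Call a state \emph{good} if $a\le\xi\le b$, and a step \emph{low} if $u_l<\xi$. From a
good state every low step is admissible and leads to a good state. The low steps have
relative weight $1$. We construct additional sequences of $2m+1$ steps that lead from
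a given good state to a good state. Number their steps from $0$, and put
$$
t=\xi/2,\qquad \kappa=\prod_{k\ge0}\frac{\rho(\psi^{2k}(t))}{R}.
$$
By (\ref{attract}) every factor is at most $1$, and $\kappa>0$.

\begin{enumerate}
\item If $a\le t$, put $\tau=0$. Otherwise $a$ is due to expire before some even step
$\tau\le m-1$. Until then, take the even steps quiet and the odd steps low. This has
relative weight at least $\kappa$. In both cases the state before step $\tau$ is good
and its lower end is at most $t$.

\item Take $u_\tau=0$. The upper end is now at least $\psi(t)$, so we can take
$u_{\tau+1}=v\in(\xi,\psi(t))$, which is a record. These two steps have relative
weight $(\rho(\psi(t))-R)/R^2$.

\item For $k=1,\dots,m$ choose step $\tau+1+k$ as follows. For even $k$ take it low.
It is then quiet, since the lower end is $\psi^k(v)>\xi$. For odd $k$ take any value
below the upper end $\psi^k(v)$, which lies between $\psi^{k+1}(t)$ and $\xi$. These
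steps have relative weight at least $\kappa$.

\item Now $v$ expires and the state is good again. We have used
$\tau+m+2\le 2m+1$ steps, and we take the remaining ones low.
\end{enumerate}

Each of these sequences contains a step that is not low. Their relative weight is at
least $\delta=\kappa^2(\rho(\psi(t))-R)/R^2>0$. Together with the low sequences this
gives at least $1+\delta$. The initial state is good, so by iteration
\begin{equation}\label{lowfix}
r_m\ge R\,(1+\delta)^{1/(2m+1)}.
\end{equation}

\subsection{Large degree}

Here $d$ exceeds a sufficiently large absolute constant, $m$ is any odd number, and
all implied constants are absolute.

We describe values and windows by the coordinate $s=\rho(u)/R\in[1/R,\lambda]$. The
relative weight of a step becomes a measure $\nu$, equal to Lebesgue measure plus an
atom $1/R$ at the left end. The map $\psi$ becomes a decreasing map $\sigma$ with
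$\sigma(1)=1$. A quiet step from the window $(a,b)$ has relative weight $a$.

To estimate $\sigma$, put $g(u)=u\,(1-du^{d-1}/\rho(u))$, so that
$\rho'(u)/\rho(u)=g(u)/(u(1-u))$. For $v=\psi(u)$ we have
$\dd v/\dd u=-v/(d(1-u))$ and $(1-v)\rho(v)=u$. Differentiation of
$1/\sigma=R/\rho(v)$ now gives
\begin{equation}\label{deriv}
\frac{\dd(1/\sigma)}{\dd\ln s}=\frac1\lambda\,\frac{g(v)}{g(u)} .
\end{equation}
By (\ref{amgm}) and the inequality $u\ge1-1/\rho(u)$,
$$
0\le\Bigl(1-\frac1{Rs}\Bigr)\Bigl(1-\frac s\lambda\Bigr)\le g(u)\le1 .
$$
Let $s_*=\lambda^{-3}$. Since $\lambda^4/R\to0$, we have $g(u)=1+O(1/\lambda)$ for
$s\in[s_*,2]$. On this interval (\ref{deriv}) gives $|1/\sigma(s)-1|\le2|\ln s|/\lambda$.
So $\sigma(s)$ also lies in $[s_*,2]$, and $g(v)=1+O(1/\lambda)$ as well. Hence
$$
\frac1{\sigma(s)}=1+\bigl(1+O(1/\lambda)\bigr)\frac{\ln s}{\lambda}\qquad(s_*\le s\le2).
$$
We shall use two consequences:
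\begin{gather}
\max\bigl(|\sigma(s)-1|,\ |\ln\sigma(s)|\bigr)\le\frac{2|\ln s|}{\lambda}
\qquad(s_*\le s\le2),\label{contr}\\
\int_{s_*}^1(\sigma(s)-1)\,\dd s=\frac1\lambda+O(\lambda^{-2}).\label{gain}
\end{gather}
The set $s<s_*$ has measure $\lambda^{-3}$, and $\sigma\le\lambda$. Therefore also
$$
\varepsilon:=\int_{s\le1}(\sigma(s)-1)\,\dd\nu=\frac1\lambda+O(\lambda^{-2}).
$$

\medskip\noindent\emph{Upper bound.}
We show that each expiry costs a factor of at most about $1+\varepsilon$. Put
$$
q(b)=\max(b-1,0),\qquad p(a)=\int_{s\le1}q\bigl(\sigma(\max(a,s))\bigr)\,\dd\nu .
$$
Clearly $0\le p(a)\le\varepsilon$ and $p(a)\le q(\sigma(a))$. We claim that
\begin{equation}\label{pq}
p(\sigma(b))\le\varepsilon\,q(b).
\end{equation}
For $b\le1$ both sides vanish. For $1\le b\le2$, two applications of (\ref{contr})
give $q(\sigma^2(b))\le4\lambda^{-2}\ln b\le\varepsilon q(b)$. For $b\ge2$ we have
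$q(b)\ge1$. This proves (\ref{pq}).

Let $K=1/(1-2\varepsilon)$ and $H(a,b)=1+Kp(a)+Kq(b)$. We integrate $H$ over one
step, before any expiry is applied. The steps with $s\le1$ have measure at most $1$.
The steps with $1<s<b$ have measure $q(b)$, and after them the term with $q$ vanishes.
So (\ref{pq}) gives
\begin{align*}
\int_{s<b}H\bigl(\sigma(b),\sigma(\max(a,s))\bigr)\,\dd\nu
&\le 1+Kp(\sigma(b))+Kp(a)+q(b)(1+K\varepsilon)\\
&\le 1+Kp(a)+(1+2K\varepsilon)q(b)=H(a,b).
\end{align*}
An expiry changes only the lower end of the window. It increases $H$ by at most
$K\varepsilon$, and so multiplies it by at most $1+K\varepsilon$.

Let $E$ be the number of expiries so far. We have shown that the integral of
$H\cdot(1+K\varepsilon)^{-E}$ over the admissible sequences, with respect to relative
weight, does not increase with their length. As $H\ge1$ and $E\le2h/(m+1)$,
$$
M_m(h)\le H(1/R,\lambda)\,R^h\,(1+K\varepsilon)^{2h/(m+1)}.
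$$
Hence
\begin{equation}\label{uplarge}
(m+1)\ln\frac{r_m}R\le\frac2\lambda+O(\lambda^{-2}).
\end{equation}

\medskip\noindent\emph{Lower bound.}
Put $\eta=\lambda^{-2}\ln\lambda$ and $b_*=\sigma^2(s_*)$. Then $b_*<1$, and
$b_*=1-O(\eta)$ by (\ref{contr}). The map $\sigma$ sends $L=[s_*,\sigma(s_*)]$ onto
$[b_*,\sigma(s_*)]\subset L$.

Call a state \emph{fresh} if its upper end is at least $b_*$, and its lower end is
trivial (alpha $=-\infty$) both now and after the next step. The initial state is
fresh. From any fresh state the following blocks of steps are admissible.
\begin{itemize}
\item A \emph{short} block consists of $s_0\in(s_*,b_*)$, then
$s_1\in(s_*,\sigma(s_0))$, and then $m-1$ quiet steps.
\item A \emph{long} block consists of $s_0\in(s_*,b_*)$, then $s_1\in(s_*,1)$, then
$s_2\in(1,\sigma(s_1))$, and then $m-1$ quiet steps.
\end{itemize}
Each $s_i$ lies in $L$ and is a record. For $s_2$ this holds because the lower end at
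that step is at most $\sigma^2(s_0)<1$. At the end of either block the last record but
one expires. The last record supplies an upper end in $\sigma^m(L)$, which is at least
$b_*$, and it expires one step later. So the state is fresh again.

The quiet steps have relative weights $\sigma^k(s)$, where $k=2,4,\dots,m-1$ and $s$
runs over the last two records. By (\ref{contr}),
$|\ln\sigma^k(s)|\le3(2/\lambda)^k\ln\lambda$. Their product is therefore $1+O(\eta)$,
uniformly in $m$. By (\ref{gain}), the short and the long blocks have total relative
weights
$$
w=1+\frac1\lambda+O(\eta),\qquad w'=\frac1\lambda+O(\eta),
$$
and these do not depend on the fresh state from which we start.

A concatenation of blocks can be parsed in only one way, since a block is long exactly
when the third entry from its start exists and exceeds $1$. Consequently, for $z>0$,
$$
\sum_{h\ge0}M_m(h)(Rz)^{-h}\ \ge\ \sum_{k\ge0}\bigl(wz^{-m-1}+w'z^{-m-2}\bigr)^k .
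$$
The left side converges for $z>r_m/R$. Letting $z$ decrease to $r_m/R$, we get
$(r_m/R)^{m+1}\ge w+w'R/r_m$. By (\ref{uplarge}), $R/r_m\ge1-O(1/\lambda)$, and so
\begin{equation}\label{lowlarge}
(m+1)\ln\frac{r_m}R\ge\frac2\lambda-O(\eta).
\end{equation}

\subsection{A finite set of values}

Suppose first that all leaves are equal, and let $N(h)$ be the number of leaves read.
From the window $(-\infty,\infty)$ the first move leads to the same window. Each of
the other $d-1$ moves carries a finite bound. On the next $m$ levels the search then
examines $1,d,1,\dots,d,1$ moves per position. After that the bound expires and the
window is again $(-\infty,\infty)$. Thus for $h>m$
$$
N(h)=N(h-1)+(d-1)\,d^{(m-1)/2}N(h-m-1).
$$
By induction $N(h)$ lies between two positive multiples of $y_m^h$, where $y_m$ is the
positive root of
\begin{equation}\label{poly}
y^m(y-1)=(d-1)\,d^{(m-1)/2}.
\end{equation}

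Now let the value of a last move have a distribution function $F$ with finite support,
and assume that $F$ does not take the value $\xi$. Then $F(x-)<\xi<F(x)$ for some $x$.
We use Pearl's observation [5] that values far above the leaves concentrate at this
atom.

Write the values of the last moves as $F^{-1}$ of independent uniform variables.
Minima and maxima commute with $F^{-1}$. So by (\ref{scale}) a move made $n$ levels
earlier has the value $(-1)^nF^{-1}(\psi^n(U))$ with $U$ uniform. This equals
$(-1)^nx$ unless $\psi^n(U)$ falls outside the interval $(F(x-),F(x))$. Let $\delta_n$
be the probability of that event. Under iteration of $\psi^{-2}$ the ends of the
interval tend to $0$ and $1$, where the derivative of $\psi^{-2}$ vanishes. Hence
$\delta_n^{1/n}\to0$.

Take $n=\lceil\gamma h\rceil$ with a small fixed $\gamma>0$. Except with probability
at most $d^h\delta_n=o(d^{-h})$, all positions at level $h-n$ have the same value, and
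then exactly $N(h-n)$ of them are visited. Therefore
$$
(1-o(1))\,N(h-n)\le M_m(h)\le d^nN(h-n)+o(1).
$$
Letting $h\to\infty$ and then $\gamma\to0$, we find that the branching factor is $y_m$.

Finally, the left side of (\ref{poly}) is smaller than the right side at $y=\sqrt d$,
so $y_m>\sqrt d$. It follows that
$$
1<\Bigl(\frac{y_m}{\sqrt d}\Bigr)^m=\frac{d-1}{\sqrt d\,(y_m-1)}<1+\frac1{\sqrt d}.
$$
So $y_m\to\sqrt d$ as $m\to\infty$, and the middle expression tends to $1+1/\sqrt d$.

\section{Results}

Formulas (\ref{den})--(\ref{const}) give the mean cost of the search without deep
cutoffs at every depth.

\begin{theorem}
Let $d\ge2$, and let the leaves be independent with a common continuous distribution.
Define
$$
P_0(u)=1,\qquad
P_{n+1}(u)=\int_\xi^{(1-u)^{1/d}}P_n(t)\,\bigl(1+2t+\dots+(d-1)t^{d-2}\bigr)\,\dd t .
$$
Then $P(z,u)=\sum_nP_n(u)z^n$ is entire in $z$ for $0\le u\le 1$, and for $|z|<1/d$
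$$
\sum_{h\ge0}M_1(h)z^h=\frac{P(z,0)}{P(z,1)-zP(z,0)} .
$$
The denominator has exactly one zero of least modulus. This zero is simple and equals
$1/r_1$. For fixed $d$ we have $M_1(h)=Cr_1^h(1+O(\theta^h))$ with $0<\theta<1$, where
$C>0$ is given by {\rm(\ref{const})}.
\end{theorem}

Since $c_0=R$, the theorem says that $r_1$ is the largest root of
$$
r=R+\frac{c_1}{r}+\frac{c_2}{r^2}+\cdots .
$$
The first term is Pearl's constant, and the other terms are the price of giving up
deep cutoffs. For $d=2$ the first coefficients are
$$
c_1\approx0.50929,\quad c_2\approx-0.09508,\quad c_3\approx-0.00994,\quad c_4\approx0.00073 .
$$
Numerical solution of the truncated equation gives
$$
\begin{array}{lll}
d=2: & r_1\approx1.863, & R\approx1.618,\\
d=3: & r_1\approx2.590, & R\approx2.148.
\end{array}
$$
For two levels, (\ref{op}) gives $M_1(2)=3\frac23$ when $d=2$ and
$M_1(2)=7\frac{31}{70}$ when $d=3$, in agreement with [1].

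Next we combine (\ref{uplarge}) and (\ref{lowlarge}), which hold for large $d$, with
(\ref{upfix}) and (\ref{lowfix}) for the finitely many remaining degrees. Recall that
$\lambda\sim\ln d$.

\begin{theorem}
Let the leaves be independent with a common continuous distribution. There are
absolute constants $C_1,C_2>0$ such that, for every $d\ge2$ and every odd $m\ge1$,
$$
\frac{C_1}{m\ln d}\ \le\ \frac{r_m}{R}-1\ \le\ \frac{C_2}{m\ln d}.
$$
As $d\to\infty$, uniformly in $m$,
$$
\frac{r_m}{R}-1=\frac{2}{(m+1)\lambda}\Bigl(1+O\Bigl(\frac{\ln\lambda}{\lambda}\Bigr)\Bigr)
\sim\frac{2}{(m+1)\ln d}.
$$
In particular $r_1\sim d/\ln d$ and $r_1-R\sim d/\ln^2d$.
\end{theorem}

This gives the claim of Knuth and Moore a precise form: deep cutoffs leave the leading
term of the branching factor unchanged, and lower it by $(1+o(1))\,d/\ln^2d$. For a
fixed degree, on the other hand, no finite $m$ is enough. The ratio
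$M_m(h)/M_\infty(h)$ grows exponentially in $h$, at a rate that decreases only like
$1/m$.

Section 4.4 shows the same dependence on $m$ in the second model.

\begin{theorem}
Let $d\ge2$ and let $m$ be odd. Suppose that the values of the last moves are
independent, with a common finitely supported distribution whose distribution function
does not take the value $\xi$. Then the branching factor is the positive root $y_m$ of
$y^m(y-1)=(d-1)d^{(m-1)/2}$. For fixed $d$ and $m\to\infty$,
$$
\frac{y_m}{\sqrt d}-1\sim\frac{\ln(1+1/\sqrt d)}{m}.
$$
\end{theorem}

For $m=1$ this root is $\frac12+\sqrt{d-3/4}$, the known best-case rate of F1
(see [2]). In the continuous model with $d$ fixed, Theorem 2 keeps $m(r_m-R)$ between
two positive constants; we have not proved that it converges.

\end{document}
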